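# A 58/59 Inapproximability Bound for the Asymmetric Maximum TSP, Assuming NP ≠ ZPP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Asymmetric Maximum Travelling Salesperson problem one looks for a heaviest tour in a complete directed graph with non-negative weights.

We prove that no polynomial time algorithm approximates this problem within $\frac{58}{59}$ unless NP = ZPP. The previous bound, proved under P ≠ NP, was $\frac{203}{204}$. Assuming NP ≠ ZPP we also obtain the bound $\frac{62}{61}$ for minimum asymmetric TSP with the triangle inequality (previously $\frac{75}{74}$) and, over unbounded alphabets, $\frac{60}{61}$ for maximal compression and $\frac{102}{101}$ for shortest superstring. Earlier reductions tie the occurrences of a variable together by an amplifier graph. Ours uses a random cubic graph on the occurrences alone and estimates the partition function of the whole instance.

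## 1 Introduction

**Problem Formulation** An instance of Max TSP is a complete directed graph with a weight $w_{uv}\ge0$ on each edge $(u,v)$. The goal is a Hamiltonian cycle of largest weight. An algorithm has performance guarantee $\rho$ if the value of its output is always at least $\rho$ times the optimum (at most $\rho$ times the optimum, for a minimization problem).

**Motivation** Lewenstein and Sviridenko [13] gave a $5/8$ approximation for Max TSP and asked for the gap between $5/8$ and the hardness bound $319/320$ to be closed. The algorithmic side has advanced considerably since then, while the hardness side has stayed within half a percent of 1. The question is tied to the following problems.

1. *Minimum asymmetric TSP.* Find a shortest tour, given non-negative distances that satisfy the triangle inequality.
2. *Shortest superstring and maximal compression.* Find a string $S$ that contains given strings $s_1,\dots,s_n$. The first problem minimizes $|S|$ and the second maximizes $\sum_i|s_i|-|S|$.
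3. *Cycle covers without 2-cycles.* Find a heaviest cycle cover in which every cycle has at least three edges. This is the integer program whose relaxation is rounded in [13].

**Previous Results:** Max TSP is MAX SNP-hard [19]. The bound $319/320$ is due to Engebretsen and Karpinski [7]. Karpinski and Schmied [12] proved $203/204$ for Max TSP and for maximal compression, and $333/332$ for shortest superstring. For minimum asymmetric TSP, Papadimitriou and Vempala [18] proved $117/116$, and Karpinski, Lampis and Schmied [11] proved $75/74$. These are the best bounds we know of, and they assume only P ≠ NP. The cycle cover problem is APX-hard [2].

On the positive side, Kaplan, Lewenstein, Shafrir and Sviridenko [10] achieved $2/3$ for Max TSP. Paluch gave a $7/10$ approximation [17] and announced $3/4$ in [16]. A recent preprint gives a 2-approximation for shortest superstring [15].

**Our results:** Unless NP = ZPP, no deterministic polynomial time algorithm has the guarantee in the last column.

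| Problem | Previous bound (P ≠ NP) | This paper (NP ≠ ZPP) |
|---|---|---|
| Max TSP | 203/204 | 58/59 |
| Minimum asymmetric TSP | 75/74 | 62/61 |
| Maximal compression, unbounded alphabet | 203/204 | 60/61 |
| Shortest superstring, unbounded alphabet | 333/332 | 102/101 |

The bound $58/59$ also holds for cycle covers without 2-cycles. Our assumption is stronger than P ≠ NP because the reduction is randomized, with one-sided error.

The improvement comes from doing without amplifiers. An amplifier must withstand every possible set of cheating occurrences. We let cheating pay off occasionally, and show by counting that there are too few cheap ways to cheat for any of them to repair many equations.

Several ingredients are known. Boolean values are encoded by 2-cycles in [2, 11, 18]. Trevisan [20] used random sparsification and a union bound to prove hardness for bounded degrees. Our estimate for random matchings is a first moment computation of the kind in Bollobás [3]. The hard instances from which we start are Chan's [4].

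## 2 Reduction and Analysis

We list only edges of positive weight; all others have weight 0. A set of edges is *admissible* if all indegrees and outdegrees are at most 1 and it contains no 2-cycle. Tours, collections of vertex disjoint paths and cycle covers without 2-cycles are admissible.

Each vertex has an *out-slot* and an *in-slot*. An edge occupies the out-slot of its tail and the in-slot of its head. We call these its *tail slot* and *head slot*.

Logarithms are natural unless a base is shown. $H(m)$ is the entropy of a $\pm1$ variable with mean $m$, and $D(m\|q)$ is its relative entropy with respect to a $\pm1$ variable with mean $q$.

### 2.1 Generic Reduction and Previous Solutions

The reductions in [7, 11, 12], and recently in [14], share one plan.

> **GENERIC REDUCTION**
>
> Step 1. Take a hard system of parity equations in three variables each [9].
>
> Step 2. Make every occurrence a separate variable, and connect the occurrences of each variable by equality constraints.
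>
> Step 3. Replace the constraints by graph gadgets.

Step 2 uses an amplifier [1, 5], which guarantees that setting all occurrences to their majority value loses nothing. The standard one needs six auxiliary variables per occurrence, and these account for most of the weight of the final instance. We will use none.

In exchange we need more structure in Step 1. Let $d\ge2$ and $k=2^d-1$, and let $\xi$ range over the nonzero vectors of $\mathbb F_2^d$. A *Hadamard instance* consists of disjoint sets of variables $X_\xi$ and a list of *blocks*. A block specifies a variable $x_\xi\in X_\xi$ and a sign $\beta_\xi\in\{\pm1\}$ for each $\xi$. The following is Chan's theorem for the Hadamard predicate, in its $k$-partite form with small bias for all characters.

**Lemma 1 ([4])** *For every $d\ge2$ and $\eta>0$ it is NP-hard to distinguish the following two kinds of Hadamard instances.*

*Yes: There is a $\pm1$ assignment $A$ such that, in at least a $1-\eta$ fraction of the blocks, the vector $(\beta_\xi A(x_\xi))_\xi$ equals $((-1)^{\langle\xi,\zeta\rangle})_\xi$ for some $\zeta\in\mathbb F_2^d$.*

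*No: For every $\pm1$ assignment $A$ and every nonempty set $S$ of indices, the average of $\prod_{\xi\in S}\beta_\xi A(x_\xi)$ over the blocks has absolute value at most $\eta$.*

For every block and every ordered triple of indices with $\xi_1+\xi_2+\xi_3=0$ we form the equation
$$x_{\xi_1}x_{\xi_2}x_{\xi_3}=\beta_{\xi_1}\beta_{\xi_2}\beta_{\xi_3}.$$
We write a typical equation as $x_1x_2x_3=\beta$. The resulting system has three properties.

**(P1)** In the Yes case some assignment satisfies at least a $1-\eta$ fraction of the equations.

**(P2)** In the No case, for all functions $f_1,f_2,f_3$ from the variables to $[-1,1]$, the average of $\beta f_1(x_1)f_2(x_2)f_3(x_3)$ over the equations is at most $\eta$.

**(P3)** In a random equation of a fixed block, any two positions hold a uniformly random ordered pair of distinct variables of that block.

Only (P2) needs an argument. For a fixed triple of indices the three variables come from different sets $X_\xi$. The average is therefore multilinear in the values of $f_1,f_2,f_3$. It is maximized by $\pm1$ values, which together form one assignment, and Lemma 1 applies.

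### 2.2 Switches, Gadgets and Reduction Outline

A *switch* consists of two vertices joined by two opposite edges: a *front* edge of weight 18 and a *back* edge of weight 19. One slot of the front edge is designated as the *contact*. The switch has type *out* if the contact is the tail slot, and type *in* if it is the head slot. The vertex that owns the contact is the *contact vertex*. Each of the other three slots will receive exactly one *link*, an edge of weight 10 between two switches.

A *forward gadget* has three switches of types out, in, out, with contact vertices $u_1,u_2,u_3$. It also has three further vertices $a,b,c$ and seven *gadget edges* of weight 8:
$$(u_1,u_2),\ (u_3,u_2),\ (u_3,a),\ (b,a),\ (a,b),\ (a,c),\ (u_1,c).\tag{1}$$
The first two are called *direct*. Reversing all edges gives a *backward gadget*, whose switches have types in, out, in.

Fix constants $\eta$, $d$ and an integer $M$ such that
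$$4\eta+\frac8M\le0.001,\qquad \eta+\frac1k+\frac{12\ln(M+1)}M\le0.001.\tag{2}$$

> **MAX TSP REDUCTION**
>
> Step 1. Form the equations of Section 2.1.
>
> Step 2. For every equation $x_1x_2x_3=\beta$, every $j\in\mathbb Z_M$ and each of the four sign vectors with $\epsilon_1\epsilon_2\epsilon_3=-\beta$, create $M$ forward and $M$ backward gadgets of *index* $j$, all on new vertices.
>
> Step 3. Give the $i$-th switch of such a gadget the *variable* $x_i$ and the *sign* $\epsilon_i$. Give it *level* $j$ if its type is out, and level $j+1$ if its type is in. Switches with the same variable, level, sign and type form a *class*.
>
> Step 4. For every variable, every level and each $\epsilon=\pm1$, add the three *bundles* of links in the table below. Each bundle is an independent, uniformly random perfect matching between the two sets of slots.

| From | To |
|---|---|
| front tail slots of class $(\epsilon,\text{in})$ | back head slots of class $(-\epsilon,\text{in})$ |
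| back tail slots of class $(-\epsilon,\text{in})$ | back head slots of class $(-\epsilon,\text{out})$ |
| back tail slots of class $(-\epsilon,\text{out})$ | front head slots of class $(\epsilon,\text{out})$ |

We call the links of these three bundles *$\epsilon$-links*. By the symmetry of Step 2, the four classes of one variable and level have a common size, which is at least $M$. So Step 4 is well defined. Let $N$ be the number of gadgets. There are $3N$ switches and $9N$ vertices.

A *configuration* $\sigma$ gives each switch $v$ a value $\sigma_v=\pm1$. A switch is *open* if its value equals its sign, and *closed* otherwise. An open switch uses its back edge and a closed switch uses its front edge. The two slots of the unused edge are *free*. Two facts follow from the definitions.

* A slot of an $\epsilon$-link is free exactly when its switch has value $\epsilon$.
* A gadget has an even number of open switches exactly when its three values satisfy its equation.

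Let $W(\sigma)$ be the number of links whose two switches have different values. Let $U(\sigma)$ be the number of gadgets whose equation is violated. Put
$$\mathrm{cost}(\sigma)=5W(\sigma)+4U(\sigma).$$

**Lemma 2** *For every outcome of Step 4:*

1. *Every admissible set has weight at most $100N-\min_\sigma\mathrm{cost}(\sigma)$.*
2. *In the Yes case there is a collection of vertex disjoint paths of weight at least $99.999N$ that contains one edge of every switch.*

**Proof:** Take an admissible set and discard its edges of weight 0. If it contains neither edge of some switch, insert the front edge. This displaces at most one link and one gadget edge, of total weight at most 18. So we may assume that the set contains exactly one edge of each switch, and thus defines a configuration $\sigma$.

A link can be used only if both its slots are free. It therefore contributes at most 5 per free slot, minus 5 if its two switches have different values.

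In the cyclic order (1), no two consecutive edges can be used together. A closed switch rules out two consecutive edges. Hence at most three gadget edges are used, and at most two if two or more switches are closed. With $i$ open switches, the gadget edges contribute at most $16+4i$, minus 4 if $i$ is odd.

Credit each switch with its own edge, with 5 for each free link slot, and with 4 if it is open. A closed switch gets $18+10=28$ and an open switch gets $19+5+4=28$. The total weight is at most $(3\cdot28+16)N-\mathrm{cost}(\sigma)$, which proves part 1.

For part 2, give each switch the value of its variable in the assignment of (P1). Then $\mathrm{cost}(\sigma)\le4\eta N$. Take the corresponding switch edges and all links with two free slots. In a forward gadget in which exactly switches 1 and 3 are open, take $(u_3,a),(a,b),(u_1,c)$. In any other forward gadget take $(b,a),(a,c)$, together with one direct edge if at least two switches are open. Treat backward gadgets symmetrically. All degrees are at most 1, and the weight is exactly $100N-\mathrm{cost}(\sigma)$.

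No vertex $a,b,c$ lies on a cycle of this set. The chosen links of a variable with value $\epsilon$ follow the order
$$(\epsilon,\text{in}),\ (-\epsilon,\text{in}),\ (-\epsilon,\text{out}),\ (\epsilon,\text{out}),$$
so every cycle contains a direct edge. Direct edges raise the level by one and links preserve it. Every cycle therefore contains at least $M$ direct edges. We chose at most $N$ direct edges, so deleting one from each cycle loses at most $8N/M$. Now apply (2). □

### 2.3 Counting Cheap Configurations

Throughout this section we are in the No case. Put $t=\frac15\ln9$ and
$$Z=\sum_\sigma e^{-t\,\mathrm{cost}(\sigma)}=\sum_\sigma9^{-W(\sigma)}e^{-4tU(\sigma)}.$$
Only $W$ depends on the random links. We will show that the expectation of $Z$ is too small for any cheap configuration to be likely.

The *profile* of a configuration lists the mean value of every class. Fix a profile, and let $m_v$ be the mean of the class of switch $v$.

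To each $m\in[-1,1]$ we attach a number $q\in[-1,1]$ and an angle $\phi\in(-\pi/4,\pi/4)$ by
$$m=\frac{9q}{5+4q^2},\qquad q=\frac{\sqrt5}2\tan\phi,\qquad\text{so that}\quad m=\frac9{\sqrt{80}}\sin2\phi.$$
The first formula is an increasing bijection of $[-1,1]$, so $q$ and $\phi$ are determined by $m$. Define
$$F(m)=H(m)+3D(m\|q)+\frac32\ln\frac{5+4q^2}9,\qquad h(m)=\frac12\ln(2-m^2).$$
Two classes are *twins* if they differ only in sign. Let $\Delta_v$ be the absolute difference between the angles of the class of $v$ and of its twin. We write $n_C$ for the size of a class $C$.

#### 2.3.1 The links

**Lemma 3** *For every configuration $\sigma$ with the given profile,*
$$\mathbb E\big[9^{-W(\sigma)}\big]\le\prod_C(n_C+1)^3\cdot\exp\sum_v\Big(F(m_v)-H(m_v)-\tfrac12\Delta_v^2\Big).$$

**Proof:** Consider a bundle of $n$ links between classes with means $m,m'$ and parameters $q,q',\phi,\phi'$. Let $W_0$ be its contribution to $W(\sigma)$.

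As an auxiliary experiment, fix a matching of size $n$ and give its endpoints independent values, with mean $q$ on one side and $q'$ on the other. If $W_1$ counts the disagreements, then
$$\mathbb E\big[9^{-W_1}\big]=\Big(\frac{5+4qq'}9\Big)^n.$$
Conditioned on the two empirical means being $m$ and $m'$, the variable $W_1$ has the distribution of $W_0$. By the standard bound for types [6], this event has probability at least $(n+1)^{-2}e^{-nD(m\|q)-nD(m'\|q')}$. Hence
$$\mathbb E\big[9^{-W_0}\big]\le(n+1)^2\exp\Big(n\Big[D(m\|q)+D(m'\|q')+\ln\frac{5+4qq'}9\Big]\Big).$$
Moreover,
$$5+4qq'=\sqrt{(5+4q^2)(5+4q'^2)}\,\cos(\phi-\phi'),\qquad\ln\cos(\phi-\phi')\le-\tfrac12(\phi-\phi')^2.$$

The bundles are independent, so these bounds multiply. Each switch meets three links and collects $F(m_v)-H(m_v)$. Two twin classes, with $2n$ switches in all, are joined by two bundles, with $2n$ links in all. Their cosines give the term $-\frac12\Delta_v^2$ for each switch. We bound the remaining cosines by 1. □

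#### 2.3.2 The equations

**Lemma 4** *The sum of $e^{-4tU(\sigma)}$ over all configurations with the given profile is at most*
$$\exp\Big(\Big(-2t+\frac9{64}\ln2+\eta+\frac1k\Big)N+\sum_v\Big(H(m_v)+\tfrac12h(m_v)+\tfrac12\Delta_v^2\Big)\Big).$$

**Proof:** Choose the values $\sigma_v$ independently with means $m_v$. Every configuration with the given profile has probability exactly $\exp(-\sum_vH(m_v))$. Distinct gadgets have no switch in common. The sum is therefore at most
$$\exp\Big(\sum_vH(m_v)\Big)\prod_{\text{gadgets}}e^{-2t}\big(\cosh2t+u\sinh2t\big),\tag{3}$$
where $u=\beta m_1m_2m_3$ and $m_1,m_2,m_3$ are the means of the switches of the gadget.

Let $\tau=\tanh2t$. Since $e^{4t}=9^{4/5}<3+2\sqrt2$, we have $\sinh^22t<1$ and $\tau^2<\frac12$. Splitting the logarithm into its even and odd parts gives
$$\ln(\cosh2t+u\sinh2t)=\tfrac12\ln\big(1+(1-u^2)\sinh^22t\big)+\operatorname{artanh}(\tau u)\le h(u)+\sum_{\ell\text{ odd}}\frac{\tau^\ell}\ell u^\ell.\tag{4}$$
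We sum the two parts over the gadgets separately.

*The odd part.* Fix an odd $\ell$. For twin classes with means $m_+$ and $m_-$, indexed by their signs, put
$$f=\frac{m_+^\ell+m_-^\ell}2,\qquad g=\frac{m_+^\ell-m_-^\ell}2.$$
The class of sign $\epsilon$ then has $m^\ell=f+\epsilon g$. The four sign vectors in Step 2 have pairwise independent uniform coordinates and product $-\beta$. The average of $u^\ell$ over them is therefore
$$\beta f_1f_2f_3-g_1g_2g_3.$$
Once the index and the direction of the gadget are fixed, $f_i$ depends only on the variable $x_i$. By (P2) the terms $\beta f_1f_2f_3$ add up to at most $\eta N$. Since $|g_i|\le1$, we also have $|g_1g_2g_3|\le\frac13(g_1^2+g_2^2+g_3^2)$.

To bound $g$, note that $\ell m^{2\ell-2}(1-m^2)\le1-m^{2\ell}\le1$. Thus
$$\Big(\frac12\frac{d(m^\ell)}{d\phi}\Big)^2=\ell^2m^{2\ell-2}\Big(\frac{81}{80}-m^2\Big)\le\ell+\frac{\ell^2}{80},$$
and so $g^2\le(\ell+\ell^2/80)\Delta_v^2$ at switch $v$.

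With sums over odd $\ell$ we have $\sum\tau^\ell/\ell=2t<1$, $\sum\tau^\ell\le\sqrt2$ and $\sum\ell\tau^\ell\le3\sqrt2$. The odd parts of all gadgets therefore total at most
$$\eta N+\frac{\sqrt2}3\cdot\frac{83}{80}\sum_v\Delta_v^2\le\eta N+\frac12\sum_v\Delta_v^2.\tag{5}$$

*The even part.* Write $h(m)=\frac{\ln2}2(1-s(m))$, where $s(m)=-\log_2(1-m^2/2)\in[0,1]$. The power series of $s$ has non-negative coefficients that sum to 1. So $s(m)=\mathbb E[m^{2J}]$ for a random positive integer $J$.

Each $m_i^{2J}$ is non-negative and non-increasing in $J$. Writing $s_i=s(m_i)$, Chebyshev's association inequality gives the first step in
$$s(u)\ge s_1s_2s_3\ge s_1s_2+s_1s_3-s_1.$$
The second step is $s_1(1-s_2)(1-s_3)\ge0$, as in Goodman's bound for triangles [8].

Now average over the gadgets of one block and one index. Let $\bar s_o$ and $\bar s_i$ be the averages of $s(m_v)$ over their switches of type out and of type in, and let $\bar s=(\bar s_o+\bar s_i)/2$. Positions 1 and 2 have opposite types, positions 1 and 3 have the same type, and signs are pairwise independent. By (P3) the variables in two positions are within total variation distance $1/k$ of being independent. Hence the average of $s(u)$ is at least
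$$\bar s_o\bar s_i+\frac{\bar s_o^2+\bar s_i^2}2-\bar s-\frac2k=2\bar s^2-\bar s-\frac2k\ge\frac32\bar s-\frac{25}{32}-\frac2k,$$
where the last step is $2(\bar s-\frac58)^2\ge0$. Equivalently, the average of $1-s(u)$ is at most $\frac9{32}+\frac32(1-\bar s)+\frac2k$. Each gadget has three switches, so summing over blocks and indices yields
$$\sum_{\text{gadgets}}h(u)\le\Big(\frac9{64}\ln2+\frac1k\Big)N+\frac12\sum_vh(m_v).\tag{6}$$
Substituting (4), (5) and (6) in (3) proves the lemma. □

### 2.4 Putting it all together

When the bounds of Lemmas 3 and 4 are multiplied, the terms $\Delta_v^2$ cancel. What remains at each switch is a function of one variable, which we bound in Section 3.

**Lemma 5** *$F(m)+\frac12h(m)\le0.01$ for all $m\in[-1,1]$.*

**Theorem 1** *In the Yes case the reduction always produces a graph with a tour of weight at least $99.999N$. In the No case, with probability at least $2/3$, every admissible set has weight at most $98.293N$.*

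*Consequently, unless NP = ZPP, no deterministic polynomial time algorithm has guarantee $58/59$ for Max TSP or for cycle covers without 2-cycles, even with weights in $\{0,8,10,18,19\}$.*

**Proof:** In the Yes case, patch the paths of Lemma 2 into a tour.

In the No case there are at most $\prod_C(n_C+1)$ profiles. Since $n_C\ge M$ and $\sum_Cn_C=3N$,
$$\prod_C(n_C+1)^4\le\exp\Big(\frac{12N\ln(M+1)}M\Big).$$
Lemmas 3, 4 and 5, together with (2), give
$$\frac1N\ln\mathbb E[Z]\le-2t+\frac9{64}\ln2+0.03+0.001<-0.7504.$$
Here we used $2t>0.87888$ and $\frac9{64}\ln2<0.09748$.

If some configuration has cost at most $1.707N$, then $Z\ge e^{-1.707tN}>e^{-0.7502N}$. By Markov's inequality this has probability at most $e^{-0.0002N}$. That is less than $1/3$, because (2) forces $N\ge M>10^4$. Lemma 2 now gives the bound $98.293N$.

Finally, $\frac{58}{59}\cdot99.999>98.293$. Given an algorithm with guarantee $58/59$, accept when its output weighs more than $98.293N$. This accepts every Yes instance and rejects a No instance with probability at least $2/3$. The reduction runs in polynomial time, so Lemma 1 gives NP ⊆ coRP, which implies NP = ZPP. □

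## 3 Proof of the numerical inequality

We prove Lemma 5. Both $F$ and $h$ are even, so let $m\ge0$. Put $r=(1-m)/2\in[0,\frac12]$ and $y=(1-q)/(1+q)\in[0,1]$. Substitution gives
$$r=\frac{y(9y+1)}{9+2y+9y^2},\qquad\frac h2=\frac14\ln\big(1+4r(1-r)\big),$$
$$F=2r\ln r+2(1-r)\ln(1-r)-3r\ln y+\frac32\ln\Big(1+\frac{2y}9+y^2\Big).$$
The quantity $r$ increases with $y$, and we regard $F$ and $h$ as functions of $r$.

The partial derivative of the last expression with respect to $y$ vanishes at the given $r$. Therefore
$$\frac{dF}{dr}=\ln\frac{(9y+1)^2}{y(9+y)^2}.$$
The derivative of the right side with respect to $y$ has the sign of $26y-3y^2-3$. This polynomial has exactly one root $y_0$ in $[0,1]$, and $\frac19<y_0<\frac15$. So $F$ is concave in $r$ for $y\le y_0$ and convex for $y\ge y_0$.

We need five values of $F$, rounded up.

| $y$ | $1/9$ | $1/5$ | $1/3$ | $3/5$ | $1$ |
|---|---|---|---|---|---|
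| $r$ | $1/42$ | $7/122$ | $1/8$ | $2/7$ | $1/2$ |
| $F$ | $-0.01353$ | $-0.04074$ | $-0.08671$ | $-0.15717$ | $-0.18853$ |

The function $h/2$ is concave in $r$, so it lies below its tangents. Each line $T$ in the next table is a tangent with its coefficients rounded up.

| Interval for $r$ | Tangent at | $T(r)$ | Upper bounds for $F+T$ |
|---|---|---|---|
| $[0,\,7/122]$ | $0.035$ | $0.0031+0.820r$ | $0.0091$ at $1/42$; $0.0095$ at $7/122$ |
| $[7/122,\,1/8]$ | $0.07$ | $0.0101+0.683r$ | $0.0086$ at $7/122$; $0.0088$ at $1/8$ |
| $[1/8,\,2/7]$ | $0.2$ | $0.0506+0.366r$ | $0.0097$ at $1/8$; $0$ at $2/7$ |
| $[2/7,\,1/2]$ | $0.4$ | $0.1280+0.103r$ | $0.0003$ at $2/7$; $0$ at $1/2$ |

On each of the last three intervals $F+T$ is convex, so its maximum is at an endpoint.

On the first interval, the derivative of $F+T$ at $r=1/42$ is $\ln\frac{729}{1681}+0.82$, which lies between $-0.016$ and $0$. On the concave part we therefore have $F+T\le0.0091+0.016/42<0.0095$. The remaining part is convex, and $F+T\le0.0095$ at both of its endpoints. □

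## 4 Minimum asymmetric TSP and superstrings

In both proofs below, the statement about the No case holds with probability at least $2/3$, and the conclusion follows as in Theorem 1.

**Theorem 2** *Unless NP = ZPP, no deterministic polynomial time algorithm has guarantee $62/61$ for minimum asymmetric TSP with the triangle inequality.*

**Proof:** In the graph of Section 2.2, let $\kappa$ be 14 on contact vertices, 14.5 on the other switch vertices, 8 on each $a$, and 4 on each $b$ and $c$. For $u\ne v$ put
$$\mathrm{dist}(u,v)=\kappa(u)+\kappa(v)-w_{uv}.$$
These distances are positive. The triangle inequality holds provided that $w_{uv}+w_{vx}\le2\kappa(v)$ for all distinct $u,v,x$.

Such a pair of edges is never a 2-cycle. So the left side is at most $\max(19+8,\,18+10)=28$ at a contact vertex, and at most $19+10=29$ at the other vertex of a switch. It is at most 16 at $a$, and at most 8 at $b$ and $c$.

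A tour of weight $w$ has length $2\sum_v\kappa(v)-w=203N-w$. The optimum is therefore at most $103.001N$ in the Yes case and at least $104.707N$ in the No case. The ratio exceeds $62/61$. □

**Theorem 3** *Unless NP = ZPP, no deterministic polynomial time algorithm has guarantee $60/61$ for maximal compression, or $102/101$ for shortest superstring, over an unbounded alphabet.*

**Proof:** We realize the graph, with slightly changed weights, by overlaps of strings. Let $R=1000$. All letters introduced below are distinct. Vertex $v$ is represented by the string $I(v)\,\#_v\,O(v)$, where $\#_v$ is a private letter and the words $I(v)$ and $O(v)$ are as follows.

Give each link a word of length $10R$. For a forward gadget take a word $Y$ of length $8R$ and letters $\mathsf e,\mathsf f,\mathsf g,\mathsf h,\mathsf i$. Its three contacts get the words $\mathsf eY$, $Y$ and $\mathsf fY$, in this order, and
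$$I(c)=\mathsf eY\mathsf g,\qquad O(a)=I(b)=\mathsf h\mathsf eY\mathsf g,\qquad O(b)=I(a)=\mathsf fY\mathsf i.$$
The word $O(c)$ is empty. For a backward gadget, reverse these words and exchange $I$ with $O$.

Every slot of a switch now has a word, that of its link or of its contact. For a switch edge $(u,v)$, let $O(u)=I(v)$ consist of the word of its head slot, then new padding letters, then the word of its tail slot. The total length is $19R$ for a front edge and $20R$ for a back edge, which needs no padding.

An overlap of $u$ with $v$ is a suffix of $O(u)$ that is a prefix of $I(v)$. No letter is repeated within $I(v)$. The only candidate is therefore the prefix that ends at the last letter of $O(u)$, and there are two cases.

* If $O(u)$ ends in the word of a link, its last letter occurs in exactly two words $I(v)$. They give the link, with overlap $10R$, and the switch edge leaving $u$.
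* Otherwise its last letter, if there is one, belongs to a gadget. Comparing the words above gives exactly the seven gadget edges, with overlaps between $8R$ and $8R+3$, and the front edges of the switches of type out.

Thus the overlap of each edge is $R$ times its weight, plus $R$ for a switch edge and plus at most 3 for a gadget edge. No string contains another, so the optimal compression is the largest total overlap of a Hamiltonian path.

A path has at most one edge of each switch and at most three gadget edges in each gadget. By Lemma 2 and Theorem 1, the optimal compression is at least $102999N$ in the Yes case and at most $(98293+3000+9)N=101302N$ in the No case. The ratio is below $60/61$.

The strings have total length $(274R+21)N=274021N$. The shortest superstring therefore has length at most $171022N$ in the Yes case and at least $172719N$ in the No case. The ratio exceeds $102/101$. □

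## 5 Conclusion

Assuming NP ≠ ZPP, the range of guarantees ruled out for Max TSP is now more than three times as wide as before. The gap raised in [13] is still far from closed.

Two questions concern the method. The first is whether the links can be chosen deterministically, which would give the same bounds under P ≠ NP. An amplifier of constant size can be found by exhaustive search, but the property we need belongs to the whole instance and we do not know how to certify it. The second concerns weights 0 and 1, and hence the asymmetric $\{1,2\}$-TSP. Lemma 2 relies on switch edges being heavier than links, so our results do not cover that case.

The analysis of Section 2.3 involves only equalities on a cubic graph and parity equations. It may therefore be useful for other problems whose hardness bounds rest on amplifiers.
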